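\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\Sob}{\mathcal S_{\mathcal H,\lambda}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sobolev Descent without Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mroueh, Sercu and Raj that kernel
Sobolev descent decreases the maximum mean discrepancy (MMD) at an explicit
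rate. The proof expands a square and differentiates one scalar function along
the particles. It uses no density, change of variables or integration by parts,
and it treats finite and infinite dimensional kernels at once. The same formula
gives convergence to the target on a compact domain under their Assumption (A),
which closes a gap in the original convergence argument. An example shows that
on all of $\R^d$ this assumption does not imply convergence.
\end{abstract}

\section{Introduction}

We consider the problem of moving particles from a source distribution $\nu_q$
towards a target $\nu_p$ by Sobolev descent, a scheme proposed by Mroueh, Sercu
and Raj \cite{MSR} as a model of GAN training. At each step a critic $u$ is
fitted under a gradient penalty, and each particle moves a little along
$\nabla u$. The main theorem of \cite{MSR} computes the first variation of the
squared MMD \cite{Gretton} under this move and shows that it is nonpositive.
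From it the authors derive convergence of the continuous descent under a
nondegeneracy condition.

Their proof follows the density of the particles. It inverts the transport map,
expands a Jacobian determinant, inserts the result in a first variation formula
for signed measures, and integrates by parts. None of these steps is needed. If
every particle moves by $O(\eps)$, then so does the mean embedding. Up to
$O(\eps^2)$, the squared MMD therefore changes only through the average of one
fixed scalar function, the MMD witness.

Section \ref{sec:ksd} fixes the notation. Section \ref{sec:descent} states the
descent theorem and the convergence result, and Section \ref{sec:previous}
compares the proofs with earlier ones and credits the ideas we borrow. No result
of \cite{MSR} is used in the proofs.

\section{Kernel Sobolev Discrepancy}\label{sec:ksd}

This section recalls the definitions of \cite{Mroueh,MSR}.

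\paragraph{Feature Map and Assumptions.}
Let $\cH$ be a real separable Hilbert space, of finite or infinite dimension.
Let $\Phi:\R^d\to\cH$ be bounded, differentiable and $\kappa$-Lipschitz, with
kernel $k(x,y)=\ip{\Phi(x)}{\Phi(y)}$. Each $f\in\cH$ defines a function
$f(x)=\ip{f}{\Phi(x)}$, which is $\kappa\nor f$-Lipschitz. All measures are
Borel probability measures, possibly singular. The mean embedding and the
derivative Gramian of a measure $\nu$ are
\[
\mu(\nu)=\E_{x\sim\nu}\,\Phi(x),\qquad
D(\nu)=\E_{x\sim\nu}\sum_{a=1}^d\partial_a\Phi(x)\otimes\partial_a\Phi(x).
\]
Thus
\begin{equation}\label{eq:D}
\ip{f}{D(\nu)g}=\E_{x\sim\nu}\ip{\nabla f(x)}{\nabla g(x)},
\qquad 0\preceq D(\nu)\preceq\kappa^2I .
\end{equation}
The MMD witness is $\delta_{p,q}=\mu(\nu_p)-\mu(\nu_q)$, and
$\MMD(\nu_p,\nu_q)=\nor{\delta_{p,q}}$.

\begin{definition}[Discrepancy and critic]
For $\lambda\ge0$, the regularized kernel Sobolev discrepancy is
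\begin{equation}\label{eq:S}
\Sob(\nu_p,\nu_q)=\sup_{f\in\cH}\Big\{\E_{\nu_p}f-\E_{\nu_q}f\ :\
\E_{\nu_q}\nor{\nabla f}^2+\lambda\nor f^2\le1\Big\}.
\end{equation}
The critic $u^\lambda_{p,q}\in\cH$ is a solution of
\begin{equation}\label{eq:critic}
(D(\nu_q)+\lambda I)\,u^\lambda_{p,q}=\delta_{p,q}.
\end{equation}
\end{definition}

For $\lambda>0$ the critic exists, is unique, and has norm at most
$\nor{\delta_{p,q}}/\lambda$. For $\lambda=0$ we assume, as in \cite{MSR}, that
$\delta_{p,q}$ is in the range of $D(\nu_q)$, and we take any solution.

\begin{remark}\label{rem:setting}
a) Assumptions A1 and A2 of \cite{MSR} bound $\Phi$ and its derivatives, so on
$\R^d$ they imply ours. In infinite dimension \cite{MSR} takes a $C^2$ kernel.
Its feature map is then $C^1$, with
$\ip{\partial_a\Phi(x)}{\partial_a\Phi(y)}=\partial_{x_a}\partial_{y_a}k(x,y)$
\cite[Lemma 4.34]{SC}. We do not need their Assumption A3, that $\Phi$ vanishes
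on the boundary of the domain.

b) A step may leave a compact domain $\cX$, so $\Phi$ must also have values
outside it. As usual, we regard a differentiable or $C^1$ feature map on $\cX$
as the restriction of one on $\R^d$. Under A3 one may instead extend $\Phi$ by
zero, which gives a Lipschitz map that is differentiable off $\partial\cX$. The
proof of Theorem \ref{thm:main} uses differentiability only $\nu_q$-almost
everywhere, so it covers this extension whenever $\nu_q(\partial\cX)=0$. This
includes the setting of \cite{MSR}, a density on a Lipschitz domain.
\end{remark}

\section{Sobolev Descent}\label{sec:descent}

\paragraph{Discrete Descent.}
One step of size $\eps$ pushes $\nu_q$ forward by
\[
T^\eps(x)=x+\eps\nabla u^\lambda_{p,q}(x).
\]
The next statement contains Theorem 1 of \cite{MSR}, its infinite dimensional
version in their Appendix C, and the case $\lambda=0$ of both. The proofs are in
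Appendix \ref{app:proofs}.

\begin{theorem}[Following the critic decreases the MMD]\label{thm:main}
Let $\lambda\ge0$, and write $u=u^\lambda_{p,q}$ and $D=D(\nu_q)$. Then
\begin{align}
\frac{d}{d\eps}\MMD^2(\nu_p,T^\eps_\#\nu_q)\Big|_{\eps=0}
&=-2\big(\MMD^2(\nu_p,\nu_q)-\lambda\Sob^2(\nu_p,\nu_q)\big)\label{eq:rate}\\
&=-2\big(\nor{Du}^2+\lambda\ip{u}{Du}\big)\ \le\ 0.\label{eq:squares}
\end{align}
More generally, $T^\eps_\#\nu_q$ may be replaced by the law of $X_\eps$, where
$X_0\sim\nu_q$ and, almost surely,
\begin{equation}\label{eq:motion}
\frac{dX_\eps}{d\eps}\Big|_{\eps=0}=\nabla u(X_0),\qquad
\nor{X_\eps-X_0}\le C|\eps|,
\end{equation}
for a constant $C$ and all $\eps$ in a fixed neighborhood of $0$.
\end{theorem}

Since $\nu_q$ is arbitrary, the theorem applies at every step of the iteration,
which is Corollary 1 of \cite{MSR}. It also applies to the empirical measures on
which the algorithm is run.

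\paragraph{Continuous Descent.}
A continuous Sobolev descent is a process $(X_t)_{t\ge0}$ with differentiable
paths and laws $\nu_{q_t}$ such that
\[
\dot X_t=\nabla u^\lambda_{p,q_t}(X_t),\qquad X_0\sim\nu_q .
\]
Like \cite{MSR}, we take the process as given; see \cite{Tian} for
well-posedness. Put $g(t)=\MMD^2(\nu_p,\nu_{q_t})$.

\begin{corollary}[Dissipation along the descent]\label{cor:flow}
Suppose that $\lambda>0$, or that $\lambda=0$ and $\nor{u^0_{p,q_t}}$ is locally
bounded in $t$. Then $g$ is differentiable, and $g'(t)$ is given by
\eqref{eq:rate} and \eqref{eq:squares} with $q_t$ in place of $q$.
\end{corollary}

\subsection{Convergence of the Continuous Descent}

\paragraph{Case 1: $\lambda=0$.}
Corollary \ref{cor:flow} reads $g'=-2g$, so $g(t)=e^{-2t}g(0)$.

\paragraph{Case 2: $\lambda>0$.}
Here \cite{MSR} imposes the following condition on the target and the kernel.

\medskip\noindent\textbf{Assumption (A).}
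\emph{Every probability measure $\nu_q$ on $\cX$ with
$D(\nu_q)\delta_{p,q}=0$ has $\delta_{p,q}=0$.}
\medskip

The proof of \cite[Proposition 3]{MSR} applies (A) at a finite time $t_0$ at
which $g$ is supposed to attain its limit, and concludes that $g(t_0)=0$. But
\eqref{eq:rate} gives $g'\ge-2g$, hence $g(t)\ge e^{-2t}g(0)$, so no such time
exists unless $g(0)=0$. We apply (A) at a limit point of the descent instead.

\begin{proposition}[Convergence in MMD]\label{pro:conv}
Let $\lambda>0$ and let $\Phi$ be $C^1$. Suppose that the descent stays in a
compact set $\cX$, or more generally that its laws form a tight family on a
closed set $\cX$. Then $\nu_{q_t}$ has a weak limit point $\nu_{q_*}$, as
$t\to\infty$, such that
\[
D(\nu_{q_*})\,\delta_{p,q_*}=0
\qquad\text{and}\qquad
\lim_{t\to\infty}\MMD(\nu_p,\nu_{q_t})=\nor{\delta_{p,q_*}} .
\]
In particular, (A) implies $\MMD(\nu_p,\nu_{q_t})\to0$. If the kernel is also
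characteristic, meaning that $\mu$ is injective, then $\nu_{q_t}\to\nu_p$ weakly.
\end{proposition}

\begin{remark}
a) The main text of \cite{MSR} assumes that $\cX$ is compact, and its proofs use
Hessians of functions in $\cH$. Our hypotheses therefore add nothing to that
setting.

b) Remark 1 and Appendix C of \cite{MSR} also allow $\cX=\R^d$. Theorem
\ref{thm:main} holds there, but without tightness (A) does not imply
convergence. Nor is it enough, on a compact domain, to assume (A) for measures
with densities. Appendix \ref{app:examples} gives both counterexamples.

c) Assumption (A) is very restrictive, as Appendix \ref{app:examples} also
shows. Proposition \ref{pro:conv} needs it only at limit points of the descent.
\end{remark}

\section{Relation to Previous Work}\label{sec:previous}

The identity \eqref{eq:rate} and the convergence statement under (A) are due to
\cite{MSR}. The closed form of the discrepancy, which we reprove, is due to
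\cite{Mroueh}. Table \ref{tab:comparison} lists what replaces each part of the
original argument. Mroueh and Rigotti \cite{MR} extend the identity to
unbalanced transport. Tian, Sriperumbudur, Gretton and Chen \cite{Tian} build on
the dissipation analysis of \cite{MSR} for sources with a density. They remove
the boundary condition, allow unbounded kernels, which we do not consider, and
obtain decay up to a residual term under range conditions on the trajectory.

The closest argument is that of Mroueh and Nguyen \cite{MN}, who study a flow on
the parameters of a generator, with a different Gramian. They also follow
samples rather than densities, and the sum of squares \eqref{eq:squares} is
taken from their analogous formula. They differentiate the mean embedding under
the integral as an $\cH$-valued curve, and this computation can be adapted to
Sobolev descent. Relative to such an adaptation our saving is that one step: we
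only bound the increment of the embedding, so the only limit taken under an
integral is a scalar one.

For the plain MMD flow, Arbel, Korba, Salim and Gretton \cite{Arbel} prove a
dissipation identity and discuss the equilibrium condition satisfied by a limit.
They also point out that (A) excludes local minima that are not global. Passing
to a limit point with no dissipation is the idea of LaSalle's invariance
principle; see \cite{CGW} and \cite[Appendix B]{Chizat} for versions on spaces
of measures. We give the few lines required instead of invoking a general
principle. We know of no earlier complete proof of convergence under (A).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.40\textwidth}p{0.30\textwidth}@{}}
\toprule
Step & Argument of \cite{MSR} & This paper\\
\midrule
Value of $\Sob$ & Quoted from \cite{Mroueh} & Cauchy--Schwarz\\
Derivative of $\MMD^2$ & Inverse map, determinant expansion, first variation
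lemma, divergence theorem & One square, one scalar limit\\
Sign and equality case & Resolvent bound, spectral decomposition &
One substitution in \eqref{eq:critic}\\
Infinite dimension & Second computation & Same proof\\
Convergence & Limit assumed to be attained & Weak limit point\\
\bottomrule
\end{tabular}
\caption{The two arguments, step by step.}\label{tab:comparison}
\end{table}

\section{Conclusion}

The descent theorem follows from the Lipschitz bound on the feature map and the
linear equation for the critic, for any source measure and in any feature
dimension. Convergence of the regularized descent needs two further inputs:
tightness of the trajectory, and nondegeneracy at its limit points.

\begin{thebibliography}{99}

\bibitem{MSR} Y.~Mroueh, T.~Sercu and A.~Raj. Sobolev descent.
\emph{AISTATS}, 2019. arXiv:1805.12062.

\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and
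A.~Smola. A kernel two-sample test. \emph{JMLR}, 13:723--773, 2012.

\bibitem{Mroueh} Y.~Mroueh. Regularized finite dimensional kernel Sobolev
discrepancy. arXiv:1805.06441, 2018.

\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}.
Springer, 2008.

\bibitem{Tian} C.~Tian, B.~K.~Sriperumbudur, A.~Gretton and Z.~Chen. Sobolev
regularized MMD gradient flow. arXiv:2605.11884, 2026.

\bibitem{MR} Y.~Mroueh and M.~Rigotti. Unbalanced Sobolev descent.
\emph{NeurIPS}, 2020. arXiv:2009.14148.

\bibitem{MN} Y.~Mroueh and T.~Nguyen. On the convergence of gradient descent in
GANs: MMD GAN as a gradient flow. \emph{AISTATS}, 2021. arXiv:2011.02402.

\bibitem{Arbel} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean
discrepancy gradient flow. \emph{NeurIPS}, 2019. arXiv:1906.04370.

\bibitem{CGW} J.~A.~Carrillo, R.~S.~Gvalani and J.~Wu. An invariance principle
for gradient flows in the space of probability measures. arXiv:2010.00424, 2020.

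\bibitem{Chizat} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real.
Quantitative local convergence of mean-field Stein variational gradient flow.
arXiv:2605.09456, 2026.

\bibitem{Bill} P.~Billingsley. \emph{Convergence of Probability Measures},
second edition. Wiley, 1999.

\end{thebibliography}

\appendix

\section{Proofs for Sobolev Descent}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\delta=\delta_{p,q}$. By \eqref{eq:D} and \eqref{eq:critic}, problem
\eqref{eq:S} maximizes $\ip{u}{(D+\lambda I)f}$ subject to
$\ip{f}{(D+\lambda I)f}\le1$. The Cauchy--Schwarz inequality for this
nonnegative form, with equality at a multiple of $u$, gives
$\Sob^2=\ip{u}{(D+\lambda I)u}=\ip{\delta}{u}$.

Let $X_\eps$ satisfy \eqref{eq:motion}, as $T^\eps(X_0)$ does with
$C=\kappa\nor u$. The vector $h_\eps=\E[\Phi(X_\eps)-\Phi(X_0)]$ has norm at
most $\kappa C|\eps|$. Hence the squared MMD between $\nu_p$ and the law of
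$X_\eps$ is
\[
\nor{\delta-h_\eps}^2
=\nor\delta^2-2\,\E\big[\delta(X_\eps)-\delta(X_0)\big]+O(\eps^2).
\]
The quotient $(\delta(X_\eps)-\delta(X_0))/\eps$ is bounded by
$\kappa C\nor\delta$ and tends almost surely to
$\ip{\nabla\delta(X_0)}{\nabla u(X_0)}$. By dominated convergence and
\eqref{eq:D}, the derivative at $\eps=0$ is $-2\ip{\delta}{Du}$. Substituting
$\delta=Du+\lambda u$ in one factor or the other gives
\[
\nor\delta^2-\lambda\ip{\delta}{u}
\;=\;\ip{\delta}{Du}\;=\;
\nor{Du}^2+\lambda\ip{u}{Du}\;\ge\;0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
All speeds at time $t$ are at most $\kappa\nor{u^\lambda_{p,q_t}}$. This is at
most $2\kappa\sup_x\nor{\Phi(x)}/\lambda$ if $\lambda>0$, and is locally bounded
by hypothesis if $\lambda=0$. So $\eps\mapsto X_{t+\eps}$ satisfies
\eqref{eq:motion} with source $\nu_{q_t}$, one-sidedly when $t=0$.
\end{proof}

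\subsection{Proof of Convergence}

We use two standard facts \cite[Theorems 5.1 and 6.7]{Bill}. A tight sequence of
probability measures on $\R^d$ has a weakly convergent subsequence (Prokhorov).
A weakly convergent sequence and its limit are the laws of random variables
$Y_n$ and $Y$ with $Y_n\to Y$ almost surely (Skorokhod).

\begin{proof}[Proof of Proposition \ref{pro:conv}]
The function $g$ is nonnegative and nonincreasing, so it has a limit. The mean
value theorem gives $t_n\in(n,n+1)$ with $g'(t_n)=g(n+1)-g(n)\to0$. Let
$D_n,\delta_n,u_n$ be the Gramian, witness and critic at time $t_n$. By
\eqref{eq:squares} we have $D_nu_n\to0$, and since $\nor{D_n}\le\kappa^2$,
\[
D_n\delta_n=(D_n+\lambda I)D_nu_n\longrightarrow0 .
\]
Pass to a subsequence along which $\nu_{q_{t_n}}$ converges weakly to a measure
$\nu_{q_*}$ on $\cX$. The maps $\Phi$ and
$\sum_a\partial_a\Phi\otimes\partial_a\Phi$ are bounded and norm continuous. So
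Skorokhod's representation and dominated convergence give
$\delta_n\to\delta_{p,q_*}$ and $D_n\to D(\nu_{q_*})$ in norm. Therefore
$D(\nu_{q_*})\delta_{p,q_*}=0$ and $\lim g=\nor{\delta_{p,q_*}}^2$, which is $0$
under (A).

In that case the same continuity shows that every weak limit point has mean
embedding $\mu(\nu_p)$. For a characteristic kernel, $\nu_p$ is then the only
limit point, and tightness gives weak convergence.
\end{proof}

\section{Scope of Assumption (A)}\label{app:examples}

This appendix is not used in the proofs above. Throughout, $\lambda>0$.

\paragraph{On $\R^d$, (A) does not imply convergence.}
Let $a(s)=2+\tanh s$. Let $b\ge0$ be smooth and even, equal to $1$ on $[-1,1]$
and to $0$ outside $[-2,2]$. On $\R^2$ put
\[
\varphi(x)=a(x_1)b(x_2),\qquad
k(x,y)=\varphi(x)\varphi(y)e^{-\nor{x-y}^2},
\]
and let $\cH$ be the RKHS of $k$. The kernel is nonnegative, smooth and bounded,
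with bounded derivatives. Each $k(x,\cdot)$ vanishes at infinity, and hence so
does each $f\in\cH$, as a uniform limit of their linear combinations. Thus
A1--A3 of \cite[Appendix C]{MSR} hold.

Take $\nu_p$ supported in $\{x_2\ge2\}$, so that $\mu(\nu_p)=0$. For any $\nu_q$,
\[
\int\partial_1\delta_{p,q}\,d\nu_q
=-\iint\Big(\frac{a'(x_1)}{a(x_1)}-2(x_1-y_1)\Big)k(x,y)\,d\nu_q(x)\,d\nu_q(y).
\]
The term with $x_1-y_1$ integrates to zero by symmetry. Since $a'/a>0$ and
$k\ge0$, the right side is negative whenever
$\nor{\delta_{p,q}}^2=\iint k\,d\nu_q\,d\nu_q>0$. In that case
$\ip{\delta_{p,q}}{D(\nu_q)\delta_{p,q}}>0$ by \eqref{eq:D}, so (A) holds.

Now start from the point mass at the origin. The descent is then an ordinary
differential equation in $\R^2$ with a smooth bounded right side. For a point
mass on the axis $x_2=0$, equation \eqref{eq:critic} is invariant under
$x_2\mapsto-x_2$, so the critic is even in $x_2$ and the velocity is along the
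axis. The particle stays on the axis, and
$\MMD(\nu_p,\nu_{q_t})=\varphi(X_t)>1$ for all $t$.

\paragraph{Assuming (A) for densities is not enough.}
Let $\cX=[0,3\pi]$, $\cH=\R$ and $\Phi(x)=x\sin x$ on $\cX$. This feature
vanishes on $\partial\cX$. Its derivative has finitely many zeros in $\cX$, so
$D(\nu_q)>0$ whenever $\nu_q$ has a density. Choose a target density
concentrated near $5\pi/2$, with $\mu(\nu_p)\ge2\pi$, and a source density
supported in $(0,\pi/2)$.

The descent has the form $\dot X_t=c(t)\Phi'(X_t)$ with $c$ bounded, so it is a
time change of the gradient flow of $\Phi$. Now $\Phi'$ vanishes at $0$ and at
some $z\in(\pi/2,\pi)$. The particles therefore stay in $(0,z)$, where
$\Phi<\pi$, and $\MMD(\nu_p,\nu_{q_t})>\pi$ for all $t$.

\paragraph{Assuming (A) for all measures is restrictive.}
Let $\cX$ be compact with nonempty interior, and let $\Phi=0$ on $\partial\cX$.
The function $x\mapsto\nor{\mu(\nu_p)-\Phi(x)}^2$ is constant on $\partial\cX$,
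so it has an interior critical point $x_0$. If $\nu_q$ is the point mass at
$x_0$, this says that $\nabla\delta_{p,q}(x_0)=0$, hence
$D(\nu_q)\delta_{p,q}=0$. Assumption (A) then forces $\mu(\nu_p)=\Phi(x_0)$, so
the kernel cannot distinguish the target from a point mass. For this reason
Proposition \ref{pro:conv} is stated in terms of limit points.

\end{document}
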